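# A Berry–Esseen Theorem for the Information Density of an Arbitrary Input in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the information density between a random vector $X\in\mathbb R^k$ and its observation in Gaussian noise. The Poincaré inequality is known to bound its conditional variance in terms of the minimum mean squared error (MMSE). We show that the MMSE also controls the shape of its distribution: for every input, in every dimension, the information density given $X$ is close to Gaussian at most signal-to-noise ratios (SNRs). When its variance and the input energy are both of order $n$, the error of the normal approximation is $O(\log^3 n/\sqrt n)$. This is the Berry–Esseen rate for i.i.d. inputs up to the logarithm, yet no independence, symmetry or log-concavity is assumed. A central limit theorem follows at every SNR where the MMSE does not jump, and the same results hold for the log-likelihood ratio. We also obtain dimension-free guarantees for the Poincaré lower bound on the MMSE, and second-order expansions for coding and detection over arbitrary group orbits.

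## I. Introduction

The distribution of the information density governs coding and hypothesis testing at finite blocklength. For an i.i.d. input it is a sum of independent terms, and hence nearly Gaussian. For a code, a low-rank tensor, or a general high-dimensional prior, no such decomposition is available.

We consider the Gaussian channel
$$Y_s=sX+W_s,\qquad s>0,$$
where $X\in\mathbb R^k$ is arbitrary and $W$ is an independent standard Brownian motion. Observing $Y_s$ amounts to observing $X$ in white noise of variance $1/s$. The log-likelihood ratio of $Y_s$ against pure noise, also called the free energy, and the information density are
$$\ell_s(y)=\log \mathbb E\big[\mathrm e^{\langle y,X\rangle-s\|X\|^2/2}\big],\qquad \iota_s(x;y)=\langle y,x\rangle-\tfrac s2\|x\|^2-\ell_s(y).$$
Let $m_s(x)$ and $V_s(x)$ be the mean and variance of $\iota_s(X;Y_s)$ given $X=x$. In this setting, the bound of Zieder, Dytso and Cardone [1] (see also [2]) reads
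$$s\,\mathrm{mmse}(s)\ge \mathbb E[V_s(X)].\tag{1}$$
They proved that (1) is tight as $s\to0$ for sub-Gaussian inputs, and suggested that it may have a performance guarantee at finite SNR.

We show that the link between estimation error and information density goes beyond the variance. Let $\Delta_s(x)$ be the Wasserstein distance, in nats, between the law of $\iota_s(X;Y_s)$ given $X=x$ and $\mathcal N(m_s(x),V_s(x))$. Our main result is that, for every input and every $s_0>0$,
$$\int_{s_0}^{2s_0}\mathbb E\big[V_s(X)\Delta_s(X)\big]\frac{\mathrm ds}{s}\le 6\,s_0\,\mathrm{mmse}(s_0)\,\Lambda^3,$$
where $\Lambda$ is logarithmic in the size of the estimation error. Suppose that $V_s$ and $s_0\,\mathrm{mmse}(s_0)$ are of order $n$ and $\Lambda=O(\log n)$. Then, at most SNRs, the information density fluctuates on the scale $\sqrt n$ and lies within $O(\log^3n)$ of a Gaussian variable.

### A. Related Work

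Three lines of work bear on this question.

The *first* treats arbitrary inputs and gives variance or concentration bounds. The Poincaré inequality was applied to the information density of codes in [3], [4], and to estimation in [1], [2], [5]. Pointwise relations between information density and squared error appear in [6]. These results do not identify a limit law.

The *second* gives Gaussian limits under structural assumptions. It includes second-order coding theory, which concerns codes near capacity [7], [8]. For spiked matrices, it includes limit laws for the log-likelihood ratio below the detection threshold [9], [10], for the free energy of the spherical model [11], and for overlaps [12]. Chen, Dey and Panchenko [13] proved a central limit theorem (CLT) for the free energy of mixed even $p$-spin models with an external field. They combine Stein's method with a disorder chaos theorem specific to those models. To our knowledge, no CLT was known for a general input, even without a rate.

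The *third* consists of second-order Poincaré inequalities [14]–[16]. Here the bounds of [14], [15] would require the operator norm of the posterior covariance to be $o(\sqrt n)$. The standard estimate for a general input only bounds its Frobenius norm by $O(\sqrt n)$ at most SNRs, which is not enough.

Our proof uses a second integration by parts in Stein's method, as in the cumulant expansions of [17]. It also uses the Bayesian form of Eldan's stochastic localization [18], [19]. The main new ingredient bounds the posterior covariance in directions that may depend on the unknown input.

### B. Contributions and Outline

Section II proves the Berry–Esseen bound (Theorem 2) from an estimate on the posterior covariance (Theorem 1). It then gives guarantees for (1), a CLT at a fixed SNR (Theorem 3), expansions for coding and detection (Theorem 4), and examples showing optimality up to logarithms. Section III proves Theorem 1. Two technical steps are placed in the appendices.

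### C. Notation

Logarithms are natural unless a base is shown, and $\|\cdot\|_F$ is the Frobenius norm. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The vectors $Z,Z',Z''$ are independent and standard normal. For real random variables, $d_W(A,B)$ is the supremum of $|\mathbb Eh(A)-\mathbb Eh(B)|$ over $1$-Lipschitz $h$. We put
$$\delta(A)=d_W\big(A,\ \mathbb EA+\sqrt{\mathrm{Var}(A)}\,G\big).$$
An independent coupling and the triangle inequality give, respectively,
$$\delta(A)^2\le2\,\mathrm{Var}(A),\qquad|\delta(A)-\delta(B)|\le2\sqrt{\mathrm{Var}(A-B)}.\tag{2}$$
Thus $\Delta_s(x)=\delta(\iota_s(x;sx+W_s))$. The symbols $\tilde V_s$ and $\tilde\Delta_s$ denote the analogues of $V_s$ and $\Delta_s$ for $\ell_s$.

We write $a_s(y)$ and $\mathsf C_s(y)$ for the posterior mean and covariance of $X$ given $Y_s=y$. An omitted argument is $Y_s$. The estimation error is $e_s=X-a_s$, and $\mathrm{mmse}(s)=\mathbb E\|e_s\|^2$. Since $se_s=\mathbb E[W_s|Y_s]-W_s$, for $p\ge1$ we have
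$$\mathbb E\|e_s\|^p\le2^p\min\big\{\mathbb E\|W_s/s\|^p,\ \mathbb E\|X\|^p\big\}<\infty.\tag{3}$$

## II. A Normal Approximation for the Information Density

We start from the gradient identity of [1], [2] and its derivative:
$$\nabla\ell_s(y)=a_s(y),\qquad\nabla_y\iota_s(x;y)=x-a_s(y),\qquad\nabla^2\ell_s(y)=-\nabla_y^2\iota_s(x;y)=\mathsf C_s(y).\tag{4}$$
In particular, $\ell_s$ is convex and $\iota_s(x;\cdot)$ is concave.

Given $s_0,D,Q>0$, put $\Lambda=3+\log_2(1+3Q/D)$. We use one of the following two moment conditions:
$$s_0\,\mathrm{mmse}(s_0)\le D,\qquad s_0^2\,\mathbb E\|e_{s_0}\|^4\le Q;\tag{H1}$$
$$s_0\,\mathbb E\|X\|^2\le D,\qquad s_0^2\,\mathbb E\|X\|^4\le Q.\tag{H2}$$

For $\rho\in[0,1]$ and an independent Brownian motion $W'$, define a second observation of the same input,
$$Y_s^\rho=sX+\rho W_s+\sqrt{1-\rho^2}\,W_s'.$$
The following estimate is proved in Section III.

**Theorem 1.** *Let $X$ be bounded, $s_0=1$ and $\rho\in[0,1]$. Assume either that (H1) holds and $u_s=X-a_s(Y_s^\rho)$, or that (H2) holds and $u_s=a_s(Y_s^\rho)$. Then*
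$$\int_1^2\mathbb E\langle u_s,\mathsf C_s(Y_s)u_s\rangle\,\mathrm ds\le D\Lambda^3.$$

In the first case with $\rho=1$, the integrand is $\mathbb E\,\mathrm{Tr}(\mathsf C_s^2)=-\mathrm{mmse}'(s)$ and the claim is immediate. The difficulty is that, for $\rho<1$, the error and the covariance come from different observations.

### A. A Second-Order Poincaré Inequality for Convex Functions

Write $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$. We need two standard facts.

- *Covariance identity* (see [13, eq. (31)]). For $C^1$ functions $A,B$ with bounded gradients,
$$\mathrm{Cov}(A(Z),B(Z))=\int_0^1\mathbb E\langle\nabla A(Z),\nabla B(Z_\rho)\rangle\,\mathrm d\rho.\tag{5}$$
- *Stein's equation* [20, Lemma 2.4]. If $h\in C^1$ and $|h'|\le1$, then $f'(w)-wf(w)=h(w)-\mathbb Eh(G)$ has a $C^2$ solution with $f,f'$ bounded and $|f''|\le2$.

**Proposition 1.** *Let $F:\mathbb R^k\to\mathbb R$ be smooth and either convex or concave, with bounded first and second derivatives. Let $\mathsf H=\pm\nabla^2F\succeq0$ and*
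$$K(\rho)=\mathbb E\langle\nabla F(Z_\rho),\mathsf H(Z)\nabla F(Z_\rho)\rangle.$$
*Then*
$$\mathrm{Var}(F(Z))\,\delta(F(Z))\le3\int_0^1K(\rho)\,\mathrm d\rho.$$

*Proof.* Both sides are homogeneous of degree three and unchanged by $F\mapsto-F$. We may therefore assume that $F$ is convex, with mean $0$ and variance $1$. Set
$$T(Z)=\int_0^1\mathbb E\big[\langle\nabla F(Z),\nabla F(Z_\rho)\rangle\,\big|\,Z\big]\mathrm d\rho.$$
Then $\mathbb ET=1$ by (5), and
$$\nabla T(Z)=\int_0^1\mathbb E\big[\mathsf H(Z)\nabla F(Z_\rho)+\rho\,\mathsf H(Z_\rho)\nabla F(Z)\,\big|\,Z\big]\mathrm d\rho.$$
Take $h,f$ as above. By (5), $\mathbb E[Ff(F)]=\mathbb E[f'(F)T]$, so $\mathbb Eh(F)-\mathbb Eh(G)=-\mathrm{Cov}(T,f'(F))$. With $\hat Z_r=rZ+\sqrt{1-r^2}Z''$,
$$\begin{aligned}|\mathrm{Cov}(T,f'(F))|
&\overset{(a)}\le2\int_0^1\!\!\int_0^1\mathbb E\Big[\big|\langle\nabla F(\hat Z_r),\mathsf H(Z)\nabla F(Z_\rho)\rangle\big|+\rho\big|\langle\nabla F(\hat Z_r),\mathsf H(Z_\rho)\nabla F(Z)\rangle\big|\Big]\mathrm dr\,\mathrm d\rho\\
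&\overset{(b)}\le\int_0^1\!\!\int_0^1\big[K(r)+K(\rho)+\rho K(r\rho)+\rho K(\rho)\big]\mathrm dr\,\mathrm d\rho\\
&\overset{(c)}=3\int_0^1K(\rho)\,\mathrm d\rho.\end{aligned}$$
Step (a) uses (5) again, together with $|f''|\le2$. Step (b) uses $2|\langle p,\mathsf Hq\rangle|\le\langle p,\mathsf Hp\rangle+\langle q,\mathsf Hq\rangle$, which holds because $\mathsf H\succeq0$, and the fact that $\hat Z_r$ and $Z_\rho$ have correlation $r\rho$. Step (c) uses $\iint\rho K(r\rho)\,\mathrm dr\,\mathrm d\rho=\int_0^1(1-t)K(t)\,\mathrm dt$. Since $C^1$ test functions suffice in the definition of $d_W$, the claim follows. ∎

### B. A Berry–Esseen Bound for Every Input

**Theorem 2.** *Let $X$ be any random vector in $\mathbb R^k$. Under (H1),*
$$\int_{s_0}^{2s_0}\mathbb E\big[V_s(X)\Delta_s(X)\big]\frac{\mathrm ds}s\le6D\Lambda^3.\tag{6}$$
*Under (H2), the same bound holds for $\tilde V_s\tilde\Delta_s$.*

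*Proof.* Replacing $X$ by $\sqrt{s_0}X$ and $s$ by $s/s_0$ reduces the claim to $s_0=1$. By Appendix A, we may assume that $X$ is bounded.

For fixed $x$, apply Proposition 1 to $F(z)=\iota_s(x;sx+\sqrt sz)$. By (4), $\nabla F=\sqrt s\,(x-a_s)$ and $\mathsf H=s\mathsf C_s$, both evaluated at $sx+\sqrt sz$. Averaging over $x$ gives
$$\mathbb E[V_s(X)\Delta_s(X)]\le3s^2\int_0^1\mathbb E\langle u_s,\mathsf C_su_s\rangle\,\mathrm d\rho,\qquad u_s=X-a_s(Y_s^\rho).$$
Divide by $s$, use $s\le2$, integrate over $[1,2]$ and apply Theorem 1. For $\ell_s$ the gradient is $\sqrt s\,a_s$, and we use the second case of Theorem 1. ∎

**Remark 1.** Condition (H1) does not restrict the input. By (3), one may always take $D=k$ and $Q=16k(k+2)$. If $s_0^2\,\mathbb E\|X\|^4\le n^2$, one may instead take $D=n$ and $Q=16n^2$, however large $k$ is.

In the latter case, fix $\tau,\eta>0$ and draw $s$ uniformly from $[s_0,2s_0]$. Markov's inequality shows that, outside an event of probability $\eta$,
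$$V_s(X)\ge\tau n\quad\Longrightarrow\quad\frac{\Delta_s(X)}{\sqrt{V_s(X)}}\le\frac{12\,\big(3+\log_2(1+48n)\big)^3}{\eta\,\tau^{3/2}\sqrt n}.$$
The ratio being bounded is the Wasserstein distance between the conditionally standardized information density and $G$.

### C. Tightness of the Poincaré Bound

Theorem 2 is most informative when $V_s$ is comparable to $s\,\mathrm{mmse}(s)$, that is, when (1) is tight up to a constant. The next result gives dimension-free conditions for this. Its proof is a Hermite expansion of the kind used in [21].

**Proposition 2.** *Let $0<\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2<\infty$. For every $s>0$,*
$$1\le\frac{s\,\mathrm{mmse}(s)}{\mathbb E[V_s(X)]}\le\min\left\{\frac{\mathrm{Var}(X)}{\mathrm{mmse}(s)},\ 1-\frac{s\,\mathrm{mmse}'(s)}{\mathrm{mmse}(s)}\right\}.\tag{7}$$

*Proof.* For $j\ge1$, let $c_j$ be the squared norm of the degree-$j$ Hermite component of $z\mapsto\iota_s(X;sX+\sqrt sz)$, averaged over $X$. By (4) and the identity $\mathrm{mmse}'(s)=-\mathbb E\,\mathrm{Tr}(\mathsf C_s^2)$ [22],
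$$\sum c_j=\mathbb E[V_s(X)],\qquad\sum jc_j=s\,\mathrm{mmse}(s),\qquad\sum j(j-1)c_j=-s^2\mathrm{mmse}'(s).$$
The left inequality is immediate. The second upper bound follows from $(\sum jc_j)^2\le\sum c_j\sum j^2c_j$.

For the first upper bound, note that $c_1=s\,\mathbb E\|\mathbb E[e_s|X]\|^2$ and $\mathrm{mmse}(s)=\mathbb E\langle X-\mathbb EX,\mathbb E[e_s|X]\rangle$. The Cauchy–Schwarz inequality gives $c_1\ge s\,\mathrm{mmse}(s)^2/\mathrm{Var}(X)$. ∎

**Remark 2.** The first upper bound recovers the high-noise tightness result of [1] assuming only finite variance. The second shows that the average of the ratio in (7) over $[1,S]$, with respect to $\mathrm ds/s$, is at most
$$1+\frac{\log\big(\mathrm{mmse}(1)/\mathrm{mmse}(S)\big)}{\log S}.$$
If $\liminf_{s\to\infty}s\,\mathrm{mmse}(s)>0$, this tends to $2$ in the low-noise limit. For a standard Gaussian input the ratio is $2(1+s)/(2+s)$, so the constant $2$ is attained.

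### D. A Central Limit Theorem at a Fixed SNR

For a limit theorem, the average over the SNR can be removed wherever the MMSE does not jump.

**Theorem 3.** *Let $X_n\in\mathbb R^{k_n}$ satisfy $\mathbb E\|X_n\|^4=O(n^2)$, with $k_n$ arbitrary, and fix $s>0$. Suppose that $s$ lies in intervals $[\alpha_n,\beta_n]$ of length $h_n\to0$ such that*
$$\frac{h_n\sqrt n}{\log^3n}\to\infty,\qquad\mathrm{mmse}_n(\alpha_n)-\mathrm{mmse}_n(\beta_n)=o(n).\tag{8}$$
*Then $\mathbb E[\Delta_s(X_n)]=o(\sqrt n)$ and $\mathbb E[\tilde\Delta_s(X_n)]=o(\sqrt n)$.*

*In particular, suppose that $I(X_n;Y_t)/n$ converges for all $t$ in an open interval. Then the conclusion holds at every point where the limit is differentiable, and hence at all but countably many points of that interval.*

*Proof.* Apply Theorem 2 with $s_0=\alpha_n$, $D=cn$ and $Q=cn^2$, for a large constant $c$. By (2), $\Delta_t^3\le2V_t\Delta_t$. Hence some $t_n\in[\alpha_n,\beta_n]$ satisfies
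$$\mathbb E[\Delta_{t_n}(X_n)^3]=O(n\log^3n/h_n)=o(n^{3/2}).$$

We now transfer this from $t_n$ to $s$. Take $r<t$ in $[\alpha_n,\beta_n]$. Given $X_n$, the difference $\iota_t-\iota_r$ is a function of the independent vectors $W_r$ and $W_t-W_r$. Its gradients in these two vectors are $e_t-e_r$ and $e_t$. The Gaussian Poincaré inequality gives
$$\mathbb E\,\mathrm{Var}(\iota_t-\iota_r|X_n)\le r\big(\mathrm{mmse}_n(r)-\mathrm{mmse}_n(t)\big)+(t-r)\,\mathrm{mmse}_n(t)=o(n).$$
By (2), $\mathbb E|\Delta_s-\Delta_{t_n}|=o(\sqrt n)$, which proves the claim for $\iota_s$. For $\ell_s$ the gradients are $a_t-a_r$ and $a_t$, and the last term is replaced by $(t-r)\mathbb E\|X_n\|^2=o(n)$.

Finally, $I_n(t)=I(X_n;Y_t)$ is concave with derivative $\mathrm{mmse}_n(t)/2$ [23]. For fixed small $h>0$ and large $n$,
$$\mathrm{mmse}_n(s)-\mathrm{mmse}_n(s+n^{-1/4})\le\frac2h\big[I_n(s)-I_n(s-h)-I_n(s+2h)+I_n(s+h)\big].$$
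Divide by $n$, let $n\to\infty$, and then let $h\to0$. This gives (8) at each point where the concave limit is differentiable. ∎

**Remark 3.** The unconditional law of $\iota_s$ is within Wasserstein distance $\mathbb E[\Delta_s(X)]$ of that of $m_s(X)+\sqrt{V_s(X)}\,G$, with $G$ independent of $X$. Away from first-order phase transitions, the information spectrum is therefore this Gaussian mixture, up to $o(\sqrt n)$.

### E. Coding and Detection

Call $X$ *homogeneous* if its law is invariant under a group of orthogonal maps that acts transitively on its support. The conditional laws of $\iota_s$ and $\ell_s$ then do not depend on $x$, so all the results above become unconditional. Examples include:

- any binary linear code with antipodal signaling, and hence the Gaussian spin glass on the Nishimori line of any graph or hypergraph;
- spiked matrices and tensors with a Rademacher or spherical spike;
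- permutation modulation;
- symmetric matrices with a fixed spectrum and Haar-distributed eigenvectors.

Let $M_s^*(\epsilon)$ be the largest size of a code with codewords in the support of $X$ and average error probability at most $\epsilon$. Let $\beta_s(\epsilon)$ be the smallest false-alarm probability of a test of $Y_s$ against $W_s$ whose miss probability is at most $\epsilon$.

**Theorem 4.** *Fix $s_0>0$ and $\epsilon,\tau,\eta\in(0,1)$. Let $X$ be homogeneous with $\|X\|^2=n\ge2$. For all $s\in[s_0,2s_0]$ outside a set of measure at most $\eta s_0$, the following hold.*

1. *If $\mathrm{mmse}(s)\ge\tau n$, then $s\tau^2n\le V_s\le sn$, $\Delta_s=O(\log^3n)$, and*
$$\log M_s^*(\epsilon)=I(X;Y_s)+\sqrt{V_s}\,\Phi^{-1}(\epsilon)+O(\log^3n).$$
2. *If $\mathrm{mmse}(s)\le(1-\tau)n$, then $s\tau^2n\le\tilde V_s\le sn$, $\tilde\Delta_s=O(\log^3n)$, and*
$$-\log\beta_s(\epsilon)=D_{\mathrm{KL}}(P_{Y_s}\|P_{W_s})+\sqrt{\tilde V_s}\,\Phi^{-1}(\epsilon)+O(\log^3n).$$

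*The implied constants depend only on $s_0,\epsilon,\tau,\eta$. For a sequence of such inputs satisfying the hypotheses of Theorem 3, both expansions hold at the given $s$ with remainder $o(\sqrt n)$.*

The proof uses the following lemma, established in Appendix B.

**Lemma 1.** *Let $F$ be convex or concave, and let $F(Z)$ have mean $m$, finite variance $V$ and quantile function $q$. For every $g\in\mathbb R$,*
$$\big|q(\Phi(g))-m-\sqrt V g\big|\le\frac{5\,\delta(F(Z))}{\varphi(|g|+1)}.$$

*Proof of Theorem 4.* The bounds on $V_s$ follow from Proposition 2. The Poincaré inequality gives $\tilde V_s\le s\,\mathbb E\|a_s\|^2\le sn$. The first Hermite component gives
$$\tilde V_s\ge s\|\mathbb E[a_s|X]\|^2\ge\frac sn\big(\mathbb E\langle a_s,X\rangle\big)^2=\frac sn\big(n-\mathrm{mmse}(s)\big)^2.$$
The bounds on $\Delta_s$ and $\tilde\Delta_s$ now follow from Markov's inequality and Theorem 2, with $D=s_0n$ and $Q=16s_0^2n^2$.

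Put $\zeta=\min\{\epsilon,1-\epsilon\}/(2\sqrt n)$, and let $q$ be the quantile function of $\iota_s$. For all $M$ and $\gamma>0$, Shannon's bound [7, Theorem 2] gives a code of size $M$ with error at most $\mathbb P(\iota_s\le\log\gamma)+(M-1)/\gamma$.

Conversely, $\iota_s$ has the same law for every codeword in the support. Any code with decoding regions $\mathcal D_1,\dots,\mathcal D_M$ is therefore decoded correctly with probability at most
$$\mathbb P(\iota_s>\log\gamma)+\frac\gamma M\sum_iP_{Y_s}(\mathcal D_i)\le\mathbb P(\iota_s>\log\gamma)+\frac\gamma M.$$
Taking $\log\gamma=q(\epsilon-\zeta)-1$ in the first bound and $\log\gamma=q(\epsilon+\zeta)$ in the second gives
$$q(\epsilon-\zeta)-1+\log\zeta\le\log M_s^*(\epsilon)\le q(\epsilon+\zeta)-\log\zeta.$$

Next, let $\tilde q$ be the quantile function of $\ell_s(Y_s)$. The test $\{\ell_s\ge\tilde q(\epsilon)\}$ has miss probability at most $\epsilon$. Every detection region with this property meets $\{\ell_s\le\tilde q(\epsilon+\zeta)\}$ in $P_{Y_s}$-probability at least $\zeta$. A change of measure gives
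$$\tilde q(\epsilon)\le-\log\beta_s(\epsilon)\le\tilde q(\epsilon+\zeta)-\log\zeta.$$
By Lemma 1, the two expansions hold with remainders $O(\Delta_s+\log n)$ and $O(\tilde\Delta_s+\log n)$, respectively. This proves all the claims. ∎

### F. Sharpness

Three examples show what cannot be improved.

**1) Gaussian input: the rate.** Let $X\sim\mathcal N(0,\mathsf I_n)$ and fix $s$. Given $X=x$, the information density is distributed, up to an additive constant, as $bZ_1-\theta\|Z\|^2$, where
$$b=\frac{\sqrt s\,\|x\|}{1+s},\qquad\theta=\frac{s}{2(1+s)}.$$
Its variance is $V=b^2+2n\theta^2$. Its cumulants satisfy $|\kappa_3|=6\theta b^2+8n\theta^3\ge4\theta V$ and $|\kappa_j|\le j!\,V$ for $j\ge2$. Evaluating the $1$-Lipschitz function $\sqrt V\sin((\cdot-m_s(x))/\sqrt V)$ by the cumulant expansion gives
$$\Delta_s(x)\ge\tfrac23\mathrm e^{-1/2}\theta-O(n^{-1/2}),$$
uniformly in $x$. The left side of (6) is therefore at least a constant times $n$, while $D=n$ is admissible. Thus (6) is optimal up to the factor $\Lambda^3$. We do not know whether that factor can be replaced by a constant.

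**2) Orthogonal signals: the exceptional SNRs.** Let $X$ be uniform on $k=\lceil\mathrm e^{n/2}\rceil$ orthogonal vectors of energy $n$. Then
$$\iota_s\overset d=\log k-\log\big(1+\mathrm e^{L-sn-\sqrt{sn}Z_1}\big),\qquad L=\log\sum_{j=2}^k\mathrm e^{\sqrt{sn}Z_j}.$$
Take $s=1+w/\sqrt n$ with $w$ fixed. Markov's inequality gives $L\le n(1+s)/2+O_P(1)$. The largest term of the sum gives $L\ge n\sqrt s-o_P(\sqrt n)$. Since $n\sqrt s=n(1+s)/2-O(1)$,
$$\frac{\iota_s-\log k}{\sqrt n}\ \Rightarrow\ \min\{0,\ Z_1+w/2\},$$
which is not Gaussian.

The posterior probability of the transmitted signal is $\mathrm e^{\iota_s}/k$. The same calculation therefore gives
$$\mathrm{mmse}(s)/n=1-\mathbb E[\mathrm e^{\iota_s}/k]\to\Phi(-w/2).$$
The MMSE drops by $o(n)$ on every interval of length $o(n^{-1/2})$ around $s=1$, yet the CLT fails at $s=1$. Exceptional SNRs do occur, and the interval length in (8) is optimal up to logarithms.

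**3) Mixed input: the conditioning.** Let $X=0$ with probability $1/2$, and $X\sim\mathcal N(0,\mathsf I_n)$ otherwise. Then $\iota_s/n$ concentrates on the two values $0$ and $\frac12\log(1+s)$. For general inputs, the conditioning on $X$ cannot be dropped.

## III. Proof of Theorem 1

Throughout this section $X$ is bounded and $\mathcal F_t=\sigma(Y_r:r\le t)$. We use the following standard facts from filtering (see [19]).

- The posterior of $X$ given $\mathcal F_t$ is $\mathrm e^{\iota_t(x;Y_t)}P_X(\mathrm dx)$.
- The innovation $B_t=Y_t-\int_0^ta_r\,\mathrm dr$ is an $\mathcal F_t$-Brownian motion.
- The posterior mean satisfies $\mathrm da_t=\mathsf C_t\,\mathrm dB_t$.

In particular,
$$\int_1^2\mathbb E\,\mathrm{Tr}(\mathsf C_t^2)\,\mathrm dt=\mathrm{mmse}(1)-\mathrm{mmse}(2)\le D.\tag{9}$$

We bound the quadratic form of $\mathsf C_t$ in three stages: for a vector that is a function of $Y_t$, for a vector that is hidden but constant in time, and for $u_t$.

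### A. Directions That Depend on the Observation

The first stage is Bochner's identity for the output density.

**Proposition 3.** *Let $w:\mathbb R^k\to\mathbb R^k$ be smooth and bounded, with bounded first and second derivatives, and let $\mathsf Jw$ be its Jacobian. Then, with all functions evaluated at $Y_t$,*
$$\mathbb E\langle w,\mathsf C_tw\rangle\le\frac1t\,\mathbb E\|w\|^2+\mathbb E\|\mathsf Jw\|_F^2.$$

*Proof.* Let $p$ be the density of $Y_t$. By (4), $\nabla^2\log p=\mathsf C_t-\mathsf I/t$. Put $A=\mathrm{div}\,w+\langle w,\nabla\log p\rangle$. Since $p$ has Gaussian tails, integration by parts gives
$$\mathbb EA^2=-\mathbb E\langle w,\nabla A\rangle=-\mathbb E\big[\langle w,\nabla\mathrm{div}\,w\rangle+\langle(w\cdot\nabla)w,\nabla\log p\rangle+\langle w,(\nabla^2\log p)w\rangle\big].$$
A second integration by parts gives
$$\mathbb E\langle(w\cdot\nabla)w,\nabla\log p\rangle=-\mathbb E\big[\mathrm{Tr}((\mathsf Jw)^2)+\langle w,\nabla\mathrm{div}\,w\rangle\big].$$
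Hence
$$0\le\mathbb EA^2=\mathbb E\big[\mathrm{Tr}((\mathsf Jw)^2)+\|w\|^2/t-\langle w,\mathsf C_tw\rangle\big],$$
and $\mathrm{Tr}((\mathsf Jw)^2)\le\|\mathsf Jw\|_F^2$. ∎

### B. Directions That Depend on the Input

For a hidden vector $v$, we apply Proposition 3 to a square root of $\mathbb E[vv^{\mathsf T}|\mathcal F_t]$. The resulting Jacobian term is bounded by the time derivative of a matrix entropy, so it can be integrated over the SNR.

**Proposition 4.** *Let $0<\alpha<\beta$. Let $v\in\mathbb R^k$ be a bounded measurable function of $(X,Y_\beta,\xi)$, where $\xi$ is independent of $(X,(W_t)_{t\le\beta})$. Then*
$$\int_\alpha^\beta\mathbb E\langle v,\mathsf C_tv\rangle\,\mathrm dt\le\int_\alpha^\beta\mathrm{mmse}(t)\,\mathrm dt+2\log\frac\beta\alpha\;\mathbb E\|v\|^2+\mathbb E\big[\|v\|^2\log(1+\|v\|^2)\big].$$

*Proof.* For $t<\beta$, let $\mathsf S_t=\mathbb E[vv^{\mathsf T}|\mathcal F_t]$. Given $X$ and $\mathcal F_t$, the vector $Y_\beta$ is Gaussian with mean $Y_t+(\beta-t)X$ and covariance $(\beta-t)\mathsf I$. Hence $\mathsf S_t=\mathsf S(t,Y_t)$, where
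$$\mathsf S(t,y)=\int\Gamma_t(x,y)\,\mathrm e^{\iota_t(x;y)}P_X(\mathrm dx)$$
and $\Gamma_t(x,\cdot)$ is a Gaussian convolution of a bounded function. Thus $\mathsf S$ is smooth, and its $y$-derivatives are bounded uniformly for $t\in[\alpha,\beta']$, for each $\beta'<\beta$. Since $\mathsf S_t$ is a martingale, Itô's formula gives $\mathrm d\mathsf S_t=\sum_i\partial_i\mathsf S\,\mathrm dB_t^i$.

Define
$$\psi(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda,\qquad\mathsf R=(\mathsf I+\mathsf S)^{1/2}-\mathsf I.$$
At a given $(t,y)$, choose an eigenbasis of $\mathsf S$, with eigenvalues $\lambda_p$, and put $\mu_p=\sqrt{1+\lambda_p}$. Differentiating $(\mathsf I+\mathsf R)^2=\mathsf I+\mathsf S$ gives
$$(\partial_i\mathsf R)_{pq}=\frac{(\partial_i\mathsf S)_{pq}}{\mu_p+\mu_q}.$$
By the Daleckii–Krein formula [24, Ch. V], the second derivative of $\mathrm{Tr}\,\psi$ at $\mathsf S$ in a symmetric direction $\mathsf A$ is $\sum_{p,q}\omega_{pq}\mathsf A_{pq}^2$, where
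$$\omega_{pq}=\frac{\psi'(\lambda_p)-\psi'(\lambda_q)}{\lambda_p-\lambda_q}=\frac{2(\log\mu_p-\log\mu_q)}{(\mu_p-\mu_q)(\mu_p+\mu_q)}\ge\frac4{(\mu_p+\mu_q)^2}.$$
Equal eigenvalues are handled by continuity. The inequality holds because the logarithmic mean is at most the arithmetic mean. It is the known comparison between the Kubo–Mori and Wigner–Yanase metrics; see [25] for this family of metrics. Itô's formula now yields
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathrm{Tr}\,\psi(\mathsf S_t)=\frac12\sum_i\mathbb E\sum_{p,q}\omega_{pq}(\partial_i\mathsf S)_{pq}^2\ge2\sum_i\mathbb E\|\partial_i\mathsf R\|_F^2.\tag{10}$$
Consequently,
$$\begin{aligned}\mathbb E\langle v,\mathsf C_tv\rangle=\mathbb E\,\mathrm{Tr}(\mathsf C_t\mathsf S_t)
&\overset{(a)}\le\mathrm{mmse}(t)+2\,\mathbb E\,\mathrm{Tr}(\mathsf R\mathsf C_t\mathsf R)\\
&\overset{(b)}\le\mathrm{mmse}(t)+\frac2t\,\mathbb E\,\mathrm{Tr}(\mathsf R^2)+2\sum_i\mathbb E\|\partial_i\mathsf R\|_F^2\\
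&\overset{(c)}\le\mathrm{mmse}(t)+\frac2t\,\mathbb E\|v\|^2+\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathrm{Tr}\,\psi(\mathsf S_t).\end{aligned}$$
Step (a) uses $\mathsf S=\mathsf R^2+2\mathsf R\preceq2\mathsf R^2+\mathsf I$. Step (b) applies Proposition 3 to each column of $\mathsf R$. Step (c) uses $\mathsf R^2\preceq\mathsf S$ and (10).

The map $\mathrm{Tr}\,\psi$ is convex and $\psi(0)=0$. Jensen's inequality therefore gives
$$0\le\mathbb E\,\mathrm{Tr}\,\psi(\mathsf S_t)\le\mathbb E\,\psi(\|v\|^2)\le\mathbb E\big[\|v\|^2\log(1+\|v\|^2)\big].$$
Integrate over $[\alpha,\beta']$ and let $\beta'\uparrow\beta$. ∎

### C. Chaining over the SNR

It remains to let the direction vary with $t$. We use a dyadic decomposition, as in the Rademacher–Menshov inequality.

*Proof of Theorem 1.* Put $b_t=a_t(Y_t^\rho)$. The pairs $(X,Y^\rho)$ and $(X,Y)$ have the same law. Hence $(b_t)_{1\le t\le2}$, followed by the terminal value $X$, is a martingale in its own filtration.

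We first bound the moments of its increments. For vectors $x,h$ with $z=\langle x,h\rangle$,
$$\|x+h\|^4-\|x\|^4-4\|x\|^2z\ \ge\ 6z^2+4z\|h\|^2+\|h\|^4\ \ge\ \tfrac13\|h\|^4.$$
Apply this successively to the martingale $b_t-b_1$ under (H1), or to $b_t$ under (H2). The term linear in the increment has mean zero. Together with orthogonality of increments, this shows that any increments $d_1,\dots,d_m$ over disjoint intervals satisfy
$$\sum_i\mathbb E\|d_i\|^2\le D,\qquad\sum_i\mathbb E\|d_i\|^4\le3Q.\tag{11}$$
For any family satisfying (11), Jensen's inequality and the monotonicity of $x\mapsto x\log(1+3Q/x)$ give
$$\sum_i\mathbb E\big[\|d_i\|^2\log(1+\|d_i\|^2)\big]\le D\log(1+3Q/D).\tag{12}$$

For a process $v(t)$, define the seminorm
$$N(v)=\Big(\int_1^2\mathbb E\langle v(t),\mathsf C_tv(t)\rangle\,\mathrm dt\Big)^{1/2}.$$
Let $J=\lceil\log_2(1+3Q/D)\rceil$. For $t\in(1,2]$, let $t_j=2^{-j}\lceil2^jt\rceil$, so that $t_0=2$. Then
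$$u_t=v_0\pm\Big(\sum_{j=1}^Jv_j(t)+r(t)\Big),\qquad v_0=u_2,\quad v_j(t)=b_{t_{j-1}}-b_{t_j},\quad r(t)=b_{t_J}-b_t.$$
The sign is $+$ under (H1) and $-$ under (H2).

*The terms $v_j$.* Let $j\ge1$. On a dyadic interval $(\alpha,\beta]$ of length $2^{-j}$, the process $v_j$ is constant in time and equals either $0$ or $b_{\beta+2^{-j}}-b_\beta$. This is a bounded function of $X$, $Y_\beta$ and
$$\xi=\big((W_{\beta+h}-W_\beta)_{h\ge0},\,W'\big),$$
so Proposition 4 applies. The nonzero values of $v_j$ are increments over disjoint intervals. Summing over the intervals and using (11) and (12), we obtain
$$N(v_j)^2\le D+2D\log2+D\log(1+3Q/D)\le D\Lambda.$$
The single vector $v_0$ also satisfies (11): it is the last martingale increment under (H1), and a conditional expectation of $X$ under (H2). Proposition 4 on $[1,2]$ therefore gives $N(v_0)^2\le D\Lambda$.

*The remainder.* With $\beta$ ranging over the right endpoints of the level-$J$ intervals, (11) gives
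$$\int_1^2\mathbb E\|r(t)\|^4\,\mathrm dt=\int_0^{2^{-J}}\sum_\beta\mathbb E\|b_\beta-b_{\beta-h}\|^4\,\mathrm dh\le3Q\,2^{-J}\le D.$$
Since $\langle r,\mathsf C_tr\rangle\le\|r\|^2\|\mathsf C_t\|_F$, the Cauchy–Schwarz inequality and (9) give $N(r)^2\le D$.

The decomposition has $J+2\le\Lambda$ terms. By the triangle inequality, $N(u)\le\Lambda\sqrt{D\Lambda}$, which is the claim. ∎

## Appendix A: Reduction to Bounded Inputs

Let $X^{(R)}$ have the law of $X$ conditioned on $\|X\|\le R$, and mark the associated quantities with the superscript $(R)$.

As $R\to\infty$, the function $\ell_s^{(R)}+\log\mathbb P(\|X\|\le R)$ increases to $\ell_s$. We have $\ell_s(y)\le\|y\|^2/(2s)$, and each $\ell_s^{(R)}$ is convex, hence bounded below by an affine function. So, for fixed $s$ and all large $R$, $|\ell_s^{(R)}(y)|\le c(1+\|y\|^2)$ with $c$ independent of $R$.

For each $x$, dominated convergence gives $\ell_s^{(R)}(sx+W_s)\to\ell_s(sx+W_s)$ in $L^2$. By (2), $V_s^{(R)}(x)\to V_s(x)$ and $\Delta_s^{(R)}(x)\to\Delta_s(x)$. The same holds for $\tilde V_s$ and $\tilde\Delta_s$.

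Also, $a_{s_0}^{(R)}\to a_{s_0}$ pointwise, and
$$\mathbb E\|e_{s_0}^{(R)}\|^p=\frac{\mathbb E\big[\mathbf 1\{\|X\|\le R\}\,\|X-a_{s_0}^{(R)}(Y_{s_0})\|^p\big]}{\mathbb P(\|X\|\le R)}.$$
For $p=8$ this is bounded in $R$, by (3). Uniform integrability then gives convergence to $\mathbb E\|e_{s_0}\|^p$ for $p=2,4$. Under (H2), the second and fourth moments of $X^{(R)}$ converge as well.

Thus $X^{(R)}$ satisfies the relevant condition with $D+o(1)$ and $Q+o(1)$. Fatou's lemma transfers (6) from $X^{(R)}$ to $X$. ∎

## Appendix B: Proof of Lemma 1

Ehrhard's inequality [26] states that, for convex sets $A,B$, the standard Gaussian measure $\gamma$, and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}(\gamma(A))+(1-\lambda)\,\Phi^{-1}(\gamma(B)).$$
Suppose first that $F$ is convex. Applying the inequality to its sublevel sets, as in [27], shows that $q\circ\Phi$ is convex. Hence
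$$h(g)=q(\Phi(g))-m-\sqrt Vg$$
is convex. The quantile formula for $d_W$ gives $\int|h|\varphi=\delta(F(Z))$.

Convexity gives $h(g)\le\frac12\int_{g-1}^{g+1}|h|$. It also gives $h(g)\ge2h(g+t)-h(g+2t)$, and averaging over $t\in[0,\frac12]$ yields $h(g)\ge-5\int_g^{g+1}|h|$. The claim follows because $\varphi\ge\varphi(|g|+1)$ on $[g-1,g+1]$.

If $F$ is concave, apply this argument to $-F$. Its quantile function is continuous, and therefore equals $p\mapsto-q(1-p)$. ∎
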